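\documentclass[conference, onecolumn, 11pt]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem*{thm}{Theorem}

\begin{document}

\title{A Simpler Proof that Non-Comparative Fairness Transfers Traditional Fairness Notions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision system can be audited by checking that each of its outcomes lies within $\epsilon$ of the outcome a human auditor would assign. Telukunta and Nadendla showed that a system passing this check inherits the auditor's individual fairness up to $2\epsilon$, with a converse. If outcome distributions are $M$-Lipschitz over all predictors, it also inherits statistical parity, equal opportunity and calibration up to $2M\epsilon$. This paper proves all three group statements by one observation: applied to two constant predictors, the Lipschitz hypothesis shows that either the system equals the auditor or $M\epsilon\ge 1$. This improves their bound $\delta+2M\epsilon$ to $\max\{\delta,M\epsilon\}$. The statement on individual fairness keeps its one-line proof. Its converse, and the group statements under the other natural reading of the Lipschitz hypothesis, follow from that line by substitution.
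\end{abstract}

\section{Introduction}

Most tests of algorithmic fairness compare the treatment of one person or group with that of another. Non-comparative justice \cite{feinberg} asks instead whether each person receives what he or she is due. Telukunta and Nadendla \cite{tn21} formalized this as pointwise closeness between a system and an auditor. Their main result, stated as Propositions 1--5 of \cite{tn21}, is that such closeness carries the traditional fairness notions from the auditor to the system. The closest earlier work is of three kinds.

\begin{enumerate}[label=(\roman*)]
\item \emph{Existing Proofs}: The proof in \cite{tn21} makes three calculations, one for individual fairness, one for its converse and one for statistical parity. Equal opportunity and calibration are left to the reader as analogous. The same calculations appear in the precursor \cite{tn20} and the sequel \cite{tn22}. We know of no simpler proof in the literature.

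\item \emph{Stability of Group Fairness}: Mangold \emph{et al.} \cite[Theorems 3.1 and 3.2]{mangold} prove that several group fairness measures are pointwise Lipschitz in the underlying score model, with constants governed by its margins. They also note that close models make identical predictions wherever the margin is large, which resembles the first case of our dichotomy.

\item \emph{Rigidity of Deterministic Classifiers}: Lipschitz conditions are known to be very restrictive for deterministic decisions. See Wu, Chen and Liu \cite[Proposition 2.4]{wu}, where the condition concerns dependence on the input. Here it concerns dependence on the predictor.
\end{enumerate}

This paper proves all five propositions of \cite{tn21} and uses no outside result. The new step is Proposition \ref{prop:group}. It settles the three group notions together, without decomposing a difference of probabilities and without using the formula of any of the three notions. Testing a hypothesis on constants is a standard device, but we have not seen it applied to this theorem. We claim no simplification of the one remaining calculation, inequality \eqref{eq:triangle}, which is that of \cite{tn20,tn21}.

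Section \ref{sec:comp} fixes the definitions, and Section \ref{sec:nc} contains the entire proof. Section \ref{sec:aud} draws the consequence for screening auditors, and Section \ref{sec:val} shows that the constants are sharp.

\section{Comparative Notions of Algorithmic Fairness}\label{sec:comp}

Let $\mathcal X$ be a space of individuals with a dissimilarity $\mathcal D$, and let $(\mathcal Y,d)$ be a metric space of outcomes. The first notion is the threshold form, used in \cite{tn21}, of the individual fairness of Dwork \emph{et al.} \cite{dwork}.

\begin{defn}[Individual Fairness]
A map $h:\mathcal X\to\mathcal Y$ is $(\kappa,\delta)$-individually fair if $d(h(x),h(x'))\le\delta$ whenever $\mathcal D(x,x')\le\kappa$.
\end{defn}

For the group notions \cite{dwork,hardt,chouldechova}, let $X$ be a random individual with protected attribute $A$ and true label $T$. A \emph{predictor} is a measurable map $h:\mathcal X\to\mathcal Y$. Each notion assigns a \emph{rate} $r_h(a)$ to the group $a$:
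\[
r_h(a)=
\begin{cases}
\mathbb P[h(X)=y\mid A=a] & \text{for statistical parity (one rate for each $y\in\mathcal Y$)},\\
\mathbb P[h(X)=1\mid T=1,\,A=a] & \text{for equal opportunity},\\
\mathbb P[T=1\mid h(X)=1,\,A=a] & \text{for calibration}.
\end{cases}
\]
Outcomes and labels are binary in the last two cases. As in \cite{tn21}, a notion is applied only to predictors whose rates are defined.

\begin{defn}[Coarse Group Fairness]
A predictor $h$ is $\delta$-fair for one of these notions if each of its rates satisfies $|r_h(a)-r_h(a')|\le\delta$ for all groups $a,a'$.
\end{defn}

\section{Non-Comparative Fairness and the Transfer Theorem}\label{sec:nc}

Write $f$ for the auditor and $g$ for the system, and fix $\epsilon>0$ and $M\ge0$.

\begin{defn}[$\epsilon$-Noncomparative Fairness \cite{tn21}]
The map $g$ is $\epsilon$-noncomparatively fair with respect to $f$ if $d(g(x),f(x))<\epsilon$ for every $x\in\mathcal X$. The relation is symmetric, so we say simply that $f$ and $g$ are $\epsilon$-close.
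\end{defn}

The group results of \cite{tn21} assume that the probability distributions are $M$-Lipschitz ``over all possible $f$ and $g$ functions''. Written in the form in which it is used there, this says:
\begin{enumerate}
\item[(L)] For all $\epsilon$-close predictors $u,v$, all outcomes $y$ and all groups $a$,
\[
\bigl|\,\mathbb P[u(X)=y\mid A=a]-\mathbb P[v(X)=y\mid A=a]\,\bigr|\le M\epsilon .
\]
\end{enumerate}
Condition (L) follows from $M$-Lipschitz continuity with respect to either the supremum or the mean of $d(u(x),v(x))$.

The assumption is stated only in words, and it has another reasonable reading. It could refer to the rates of the notion at hand, perhaps over a restricted class of predictors, or just for the given pair, as in the experiments of \cite{tn21}. Each such version implies:
\begin{enumerate}
\item[(R)] For the given $f,g$ and the given notion, $|r_g(a)-r_f(a)|\le M\epsilon$ for every rate and every group $a$.
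\end{enumerate}
We prove the theorem under both readings.

\begin{thm}[Propositions 1--5 of \cite{tn21}]
Let $f$ and $g$ be $\epsilon$-close.
\begin{enumerate}[label=(\alph*)]
\item If $f$ is $(\kappa,\delta)$-individually fair, then $g$ is $(\kappa,\delta+2\epsilon)$-individually fair.
\item If $f$ is not $(\kappa,\delta)$-individually fair, then $g$ is not $(\kappa,\delta-2\epsilon)$-individually fair.
\item Assume (L) or (R). If $f$ is $\delta$-fair for statistical parity, equal opportunity or calibration, then $g$ is $(\delta+2M\epsilon)$-fair for the same notion.
\end{enumerate}
\end{thm}

\subsection{Relation with Individual Fairness}

\begin{prop}\label{prop:ind}
Statements (a) and (b) hold for any $\epsilon\ge0$ and any maps $f,g$ into a metric space with $d(f(x),g(x))\le\epsilon$ for all $x$.
\end{prop}
\begin{proof}
For (a), if $\mathcal D(x,x')\le\kappa$, then
\begin{equation}\label{eq:triangle}
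d(g(x),g(x'))\le\epsilon+d(f(x),f(x'))+\epsilon\le\delta+2\epsilon .
\end{equation}
Statement (b) is the contrapositive of (a), with $f$ and $g$ exchanged and $\delta-2\epsilon$ in place of $\delta$.
\end{proof}

\subsection{Relation with Group Fairness}

\begin{prop}\label{prop:group}
Assume (L), and let $f$ and $g$ be $\epsilon$-close. Then $g=f$ or $M\epsilon\ge1$. Consequently, if $f$ is $\delta$-fair for any of the three notions, then $g$ is $\max\{\delta,M\epsilon\}$-fair for it.
\end{prop}
\begin{proof}
If $g=f$, there is nothing to prove. Otherwise choose $x_0$ with $f(x_0)\ne g(x_0)$. The constant predictors $u\equiv f(x_0)$ and $v\equiv g(x_0)$ are $\epsilon$-close, and they output $f(x_0)$ with probabilities $1$ and $0$. So (L) gives $M\epsilon\ge1$, and any two rates of $g$, being probabilities, differ by at most $M\epsilon$.
\end{proof}

To illustrate, suppose that a bank gives some applicant a credit grade of $6$, the auditor gives a $5$, and this discrepancy is tolerated. Then the rule that grades everyone $6$ counts as close to the rule that grades everyone $5$, although their outcome distributions are as far apart as possible.

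\begin{prop}\label{prop:rates}
Assume (R). If $f$ is $\delta$-fair for the given notion, then $g$ is $(\delta+2M\epsilon)$-fair for it.
\end{prop}
\begin{proof}
This is Proposition \ref{prop:ind} for the maps $r_f,r_g$ from the set of groups to $[0,1]$, with $\mathcal D\equiv0$, $\kappa=0$, and $M\epsilon$ in place of $\epsilon$.
\end{proof}

Since $\max\{\delta,M\epsilon\}\le\delta+2M\epsilon$, the theorem is proved. Propositions \ref{prop:group} and \ref{prop:rates} are independent, and each reading of the hypothesis needs only one of them. The latter identifies the parity calculation of \cite{tn21}, and its two omitted analogues, as instances of \eqref{eq:triangle}.

\section{Identification of Fair Auditors}\label{sec:aud}

Now let $f$ be a benchmark that is $\delta$-fair for a group notion, and let $g$ be a candidate auditor who must be $\delta'$-fair. Part (c) certifies $g$ when $2M\epsilon<\delta'-\delta$, and part (a) gives the analogous test $2\epsilon<\delta'-\delta$ for individual fairness. These include the two corollaries of \cite{tn21}. Under (L), more is true.

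\begin{cor}[to Proposition \ref{prop:group}]
Assume (L) and $M\epsilon<1$. Every candidate that is $\epsilon$-close to the benchmark has exactly the benchmark's fairness levels.
\end{cor}
\begin{proof}
Proposition \ref{prop:group} leaves only the case $g=f$.
\end{proof}

This also shows a limitation of (L). When $0\le\delta<\delta'\le1$, the test $2M\epsilon<\delta'-\delta$ forces $M\epsilon<1/2$. Under (L), it therefore admits only auditors who reproduce the benchmark on every input.

\section{Sharpness of the Bounds}\label{sec:val}

The examples in this section are not needed for the proof.

\subsection{Individual Fairness}

Take two similar individuals and real-valued outcomes. Let $f$ take the values $0$ and $\delta$, and let $g$ take the values $-\eta$ and $\delta+\eta$, where $0<\eta<\epsilon$. The gap of $g$ is $\delta+2\eta$, so the term $2\epsilon$ cannot be reduced.

More generally, on two similar individuals, statement (a) amounts to
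\[
d(z,z')\le d(y,y')+2\max\{d(y,z),d(y',z')\}\qquad\text{for all }y,y',z,z'\in\mathcal Y .
\]
Thus (a) is itself a form of the triangle inequality, which is why \eqref{eq:triangle} remains in the proof.

\subsection{Group Fairness Notions}

Let $X=(A,T)$ be uniform on $\{0,1\}^2$. Take $\mathcal Y=\{0,1\}$, $d(0,1)=1$, $M=1$ and $\epsilon>1$. Then (L) holds and any two predictors are $\epsilon$-close. The auditor $f(a,t)=t$ is $0$-fair for all three notions. The predictor $g_1(a,t)=a$ has statistical parity gap $1$. For $g_2(a,t)=(a+t)\bmod 2$, the equal opportunity and calibration rates are $1$ in group $0$ and $0$ in group $1$. Letting $\epsilon$ decrease to $1$ shows that the coefficient of $M\epsilon$ in Proposition \ref{prop:group} cannot be lowered for any of the three notions.

In this example $f$ and $g_2$ have identical outcome distributions in each group. So the estimate used for statistical parity in \cite{tn21}, which compares only the outcome distributions of the given pair, does not by itself control equal opportunity or calibration. For those notions one must apply (L) to other predictors, as we did, or make an assumption such as (R).

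Under (R), the factor $2$ is needed. Let $X=(A,U)$, with $A$ uniform on $\{0,1\}$ and $U$ independent and uniform on $[0,1]$. Take binary outcomes with $d(0,1)<\epsilon$, and let $M\epsilon\le1/2$. Let $f=1$ exactly when $U\le1/2$, and let $g=1$ exactly when $U\le1/2+(-1)^AM\epsilon$. Then (R) holds for statistical parity, $f$ has gap $0$, and $g$ has gap $2M\epsilon$.

\section{Conclusion and Future Work}

The transfer theorem of \cite{tn21} needs one line of triangle inequality and one test on constant predictors. The test handles the three group notions at once and gives a better bound. It also shows that, under a Lipschitz hypothesis over all predictors, the group guarantee holds because either the system equals the auditor or the bound is at least $1$. Informative guarantees for a system that sometimes disagrees with its auditor need a different hypothesis, such as (R). Verifying (R) from auditor feedback, possibly through margin conditions like those of \cite{mangold}, is a natural next step.

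\end{document}
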